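# How Much of the Rashomon Set Can Linear Models Reach? Fairness, Size, and Multiplicity with Many Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

How many equally accurate classifiers does a model class contain, whose predictions do they change, and how many of them are fair? Dai, Ravishankar, Yuan, Neill, and Black studied these questions for the *largest possible* Rashomon set, in which every labeling of the data counts as a model. They left the case of linear models open.

We answer them for linear classifiers on $N$ records with two blocks of features. The first has $d\sim\kappa N$ independent subgaussian features, which may be binary. The second is low-dimensional and can approximate functions of the true outcome probability and the sensitive attribute. For error tolerances below that of random guessing, we find the exact exponential size of the Rashomon set, each individual's limiting flip probability, and the exact exponential rarity of models with a given disparity. The answers do not depend on the distribution of the first block.

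The formulas for the largest possible set hold when $\kappa$ is at least an explicit threshold $\kappa^*(\epsilon)$. Below the threshold, linear models reach an exponentially small part of that set, and as $\kappa\to0$ the logistic flip law becomes a probit law. Without the approximation assumption, our counting formulas remain upper bounds.

## 1 Introduction

Many models can solve one prediction task about equally well while disagreeing about individuals [4, 15]. These models form the *Rashomon set*. Its contents determine how arbitrary a decision is, and whether a less discriminatory alternative (LDA) is available [3].

Dai et al. [8] described the largest possible Rashomon set $R_N(\epsilon)$, which contains every labeling of $N$ records whose expected error is within $\epsilon$ of the Bayes error. They derived its size and a logistic formula for flip probabilities, and showed that its typical member spends the whole error tolerance. A company, however, searches within a model class. Dai et al. had no method for computing the size of the set of linear models, and they asked how far such restricted sets depart from their theory.

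Membership in $R_N(\epsilon)$ is a single linear inequality. Linear separability couples all the records, and the resulting problem is much harder. We solve it in the setting of Section 3: there are $d\sim\kappa N$ independent subgaussian features, together with a small block of features rich enough to approximate functions of risk and group. In that setting, and for $\epsilon$ below the excess error of random guessing, we make five contributions.

- We count, to exponential order, the accurate linear models whose disparity is at most a given level (Theorem 4.1).
- We find every individual's limiting flip probability, with or without a fairness constraint (Theorem 5.1).
- We compute the exponential size of the linear Rashomon set (Theorem 6.1).
- We find the number of features per record at which this size reaches that of $R_N(\epsilon)$. For Gaussian features, almost every member of $R_N(\epsilon)$ is linear beyond that point (Theorem 6.2).
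- We show that almost all of these linear models spend the whole tolerance (Theorem 6.3).

These statements hold for typical datasets. That is the main difficulty, since the expected value of an exponentially large count can be driven by rare datasets. Our key lemma says that conditioning Gaussian features to realize one labeling helps them no more than adding two fixed features and one random feature. Our formula is already maximized over all choices of a few fixed features. The conditioning therefore gains nothing, and all moments of the count agree to exponential order.

Within this setting, the results support three takeaways.

A. Restricting to linear models does not make arbitrary selection fair. Improving on the typical disparity by a fixed amount takes exponentially many uniform draws.

B. Who receives arbitrary decisions depends on the number of features, even at a fixed accuracy.

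C. The largest possible Rashomon set can describe a model class that has far fewer parameters than records.

Section 2 reviews earlier work and Section 3 gives the setup. Sections 4–6 treat fairness, flips, and size, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work and Legal Background

**Related Work.** Semenova et al. [24] introduced the measurement of Rashomon sets by distinct prediction patterns. Xin et al. [25] enumerate such sets for sparse trees, and Fox et al. [10] study their ellipsoidal geometry in parameter space for linear and additive models. Gillis et al. [11] search for linear LDAs, and Hays et al. [13] give statistical guarantees for LDA search by retraining. The closest asymptotic results are those of [8], which we recover when $\kappa\ge\kappa^*$.

Cover [7] counted all linearly separable labelings. Counts and deviations that take error into account have been studied for perceptrons with the nonrigorous replica method [9, 21]. Leroux and Rademacher [14] compute a related expectation, the number of $k$-facets of Gaussian points in proportional dimension. The perceptron formula of [20] concerns integrals over weight vectors, whereas we give each labeling equal weight. Candès and Sur [5] locate the threshold at which one random labeling from a logistic model becomes separable. Our $\kappa^*$ is a threshold of their kind. To our knowledge, the description of the Rashomon set below it is new.

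We use conic integral geometry [2, 16], the planting viewpoint on second moments [1], net arguments that separate large and small coordinates [23], and Lindeberg's method [6], which was applied to learning problems in [17].

**Legal Background and LDA Search.** Under the disparate impact doctrine, a practice justified by business necessity can still be unlawful if a less discriminatory alternative serves the same need. Black et al. [3] argue that multiplicity creates a duty to look for such alternatives. Our results quantify how rarely they are found without looking.

## 3 Preliminaries and Notation

**Records and Models.** The $N$ records are i.i.d. Each has a *core* $u$, whose law does not depend on $N$, and *auxiliary features* $g\in\mathbb R^d$. The true outcome probability $p$ and the sensitive attribute $A\in\{0,1\}$ are functions of $u$. Put $c=2p-1$ and $w=|c|$. A *linear model* is a prediction vector
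$$f_i=\mathbf 1\{h(u_i)+b\cdot g_i>0\},\qquad h\in\mathcal H_N,\quad b\in\mathbb R^d .$$
As in [8], models with identical predictions are identified. Our assumptions are:

- **(A1)** $d/N\to\kappa\in(0,1)$. Given $u$, the coordinates of $g$ are independent, with mean 0, variance 1, and uniformly bounded subgaussian norm.
- **(A2)** $\mathcal H_N$ is a deterministic linear space of functions that contains the constants and has dimension $o(N/\log N)$.
- **(A3)** Every continuous function of $(p,A)\in[0,1]\times\{0,1\}$ is a limit in probability of uniformly bounded functions $h_N\in\mathcal H_N$.
- **(A4)** $0<\epsilon<\mathbb Ew/2$.

*Implications.* Assumption (A3) holds if $u$ takes finitely many values and is one-hot encoded. It also holds if the features include, for each group, indicators of slowly shrinking bins of $p$.

The observed features may be any invertible linear transformation of ours, so they can all be correlated and informative. For example, let $X\mid A\sim\mathcal N(m_A,\Sigma)$, and let $p$ be a logistic function of $\beta\cdot X$, with the law of $u=(\beta\cdot X,A)$ fixed. Regressing $X$ on $u$ and whitening the residual shows that linear classifiers in $X$ and the bin indicators are of the form above.

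**Rashomon Sets and Disparity.** The Bayes classifier is $\mathbf 1\{c>0\}$. Writing $z_\pm=\max(\pm z,0)$, the excess error of $f$ is
$$\operatorname{err}(f)=\frac1N\sum_i\big((c_i)_+-c_if_i\big).$$
The set $R_N(\epsilon)$ contains all $f\in\{0,1\}^N$ with $\operatorname{err}(f)\le\epsilon$. Its linear members form the *linear Rashomon set* $\mathcal L_N(\epsilon)$.

Take $\alpha=1$, $1-p$, or $p$ to measure the positive prediction, false positive, or true positive rate. Assuming that both denominators are positive, set
$$v=\frac{\alpha A}{\mathbb E[\alpha A]}-\frac{\alpha(1-A)}{\mathbb E[\alpha(1-A)]}.$$
The signed disparity $\Delta_N(f)$ is $N^{-1}\sum_iv_if_i$ with the two expectations replaced by sample means. This replacement changes it by $o(1)$, uniformly in $f$. Let
$$\mathcal L_N(\epsilon,\tau)=\{f\in\mathcal L_N(\epsilon):|\Delta_N(f)|\le\tau\}.$$
A *rule* is a function $\pi(p,A)\in[0,1]$, and its excess error is $\operatorname{err}(\pi)=\mathbb E[c_+-c\pi]$. Let $\tau_0$ be the least value of $|\mathbb E[v\pi]|$ among rules with $\operatorname{err}(\pi)\le\epsilon$.

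**The Functions in Our Formulas.** Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $\psi(t)=\mathbb E(\xi-t)_+$. Define the odd increasing function $\mu=\mu(\eta)$, a Gaussian expectile [19], by
$$e^\eta\psi(\mu)=\psi(-\mu).$$
For $\zeta>0$, set
$$J_\zeta(t)=\Phi(t)+\zeta e^{-(1-\zeta^2)t^2/2}\,\Phi(-\zeta t),\qquad L(\zeta,\eta)=\log\big[e^\eta J_\zeta(\mu/\zeta)+J_\zeta(-\mu/\zeta)\big],$$
$$m_\zeta(\eta)=e^{\eta-L(\zeta,\eta)}J_\zeta(\mu/\zeta),\qquad k(\eta)=\frac{e^\eta\Phi(-\mu)+\Phi(\mu)}{1+e^\eta}.$$
Our answers come from two minimizations over $C\ge0$, $\nu\in\mathbb R$, and $0<\zeta\le1$. Both are convex in $(C,\nu,\log\zeta)$:
$$\log B_\kappa(\epsilon)=\min_{C,\zeta}\big\{C\epsilon-\kappa\log\zeta+\mathbb EL(\zeta,-Cw)\big\},\tag{1}$$
$$S(\epsilon,\tau)=\min_{C,\nu,\zeta}\big\{C(\epsilon-\mathbb Ec_+)+\tau|\nu|-\kappa\log\zeta+\mathbb EL(\zeta,Cc-\nu v)\big\}.\tag{2}$$
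Here $C$ is the price of error, $\nu$ the price of disparity, and $-\log\zeta$ the price of having few features.

At $\zeta=1$ we have $J_1\equiv1$. Minimizing (1) over $C$ alone then gives the exponent $\log B(\epsilon)$ of [8], in Legendre form. The minimizer $C_0$ solves $\mathbb E[w/(1+e^{C_0w})]=\epsilon$. Define
$$\kappa^*(\epsilon)=\mathbb E\,k(C_0w)\in(0,\tfrac12].$$

**Benefits and Limitations of Our Setup.** We need no density for $w$ and no Gaussian assumption on $g$. The exact formulas do need (A3). For classes that fail it, such as logistic regression on raw Gaussian features alone, we prove only upper bounds on counts. Like [8], we represent arbitrary choice by a uniform draw of a prediction vector. A particular training pipeline may have another distribution. Limits of random quantities below are in probability as $N\to\infty$.

## 4 Intentional Fairness Among Linear Models

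### 4.1 Counting the fair models

**Theorem 4.1 (Rarity of fair models).** *Assume (A1)–(A4). Let $(C,\zeta)$ minimize (1), and put $\Delta_{\rm typ}=\mathbb E[v\,m_\zeta(Cc)]$.*

*(a) The minimum of $|\Delta_N|$ tends to $\tau_0$, both over $\mathcal L_N(\epsilon)$ and over $R_N(\epsilon)$.*

*(b) For every $\tau>\tau_0$,*
$$N^{-1}\log|\mathcal L_N(\epsilon,\tau)|\to S(\epsilon,\tau)>0.$$
*The upper bound holds without (A3).*

*(c) The disparity of a uniform draw from $\mathcal L_N(\epsilon)$ tends to $\Delta_{\rm typ}$. For $\tau_0<\tau<|\Delta_{\rm typ}|$, the fraction of models with $|\Delta_N|\le\tau$ is $e^{-NI(\tau)+o(N)}$, where*
$$I(\tau)=\log B_\kappa(\epsilon)-S(\epsilon,\tau)>0 .$$
*This range of $\tau$ is nonempty unless $\Delta_{\rm typ}=0$ or $v$ is almost surely a constant multiple of $c$.*

Part (a) is expected from work on post-processing [12]. The main content is the count in (b) and (c).

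### 4.2 Takeaways for policy and practice

- **Fairer models can be both numerous and rare.** In the range of part (c) there are exponentially many of them, but uniform sampling needs $e^{NI(\tau)+o(N)}$ draws to find one.
- **A failed random search is weak evidence.** The best of $e^{o(N)}$ uniform draws has the same limiting disparity as a single draw.

## 5 Individual Flip Probabilities Among Linear Models

### 5.1 The flip law

Let $q_{N,i}$ be the fraction of $\mathcal L_N(\epsilon)$ that disagrees with the Bayes classifier on record $i$.

**Theorem 5.1 (Asymptotic flip probabilities).** *Assume (A1)–(A4), and let $(C,\zeta)$ minimize (1). For each fixed $i$, we have $q_{N,i}-q_\kappa(w_i)\to0$, where*
$$q_\kappa(w)=\left(1+e^{Cw}\,\frac{J_\zeta(t)}{J_\zeta(-t)}\right)^{-1},\qquad t=\frac{\mu(Cw)}{\zeta}.$$
*More generally, let $\tau>\tau_0$ and let $(C,\nu,\zeta)$ minimize (2). The fraction of $\mathcal L_N(\epsilon,\tau)$ with $f_i=1$ is $m_\zeta(Cc_i-\nu v_i)+o(1)$.*

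**Corollary 5.2 (From logistic to probit).** *Assume (A4). If $\kappa\ge\kappa^*(\epsilon)$, then $(C_0,1)$ minimizes (1) and gives $q_\kappa(w)=1/(1+e^{C_0w})$. As $\kappa\to0$, we have $q_\kappa(w)\to\Phi(-a_0w)$ uniformly on $[0,1]$, where $\mathbb E[w\Phi(-a_0w)]=\epsilon$.*

### 5.2 Takeaways for policy and practice

- **The number of auxiliary features matters, but a person's own values of them do not.** The limit of $q_{N,i}$ does not involve $g_i$.
- **The effect of a fairness requirement on arbitrariness can be computed.** The requirement replaces $Cc_i$ by $Cc_i-\nu v_i$. The people on whom the models split evenly are now those at a group-specific threshold.

## 6 Size and Error Tolerance of the Linear Rashomon Set

### 6.1 Size

**Theorem 6.1 (Asymptotic size).** *Under (A1)–(A4),*
$$N^{-1}\log|\mathcal L_N(\epsilon)|\to\log B_\kappa(\epsilon).$$
*The upper bound holds without (A3).*

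**Theorem 6.2 (Reaching the largest possible set).** *Assume (A1)–(A4).*

*(a) If $\kappa<\kappa^*(\epsilon)$, then $B_\kappa(\epsilon)<B(\epsilon)$, and $\mathcal L_N(\epsilon)$ is an exponentially small fraction of $R_N(\epsilon)$. This part does not need (A3).*

*(b) If $\kappa\ge\kappa^*(\epsilon)$, then $B_\kappa(\epsilon)=B(\epsilon)$. If $\kappa>\kappa^*(\epsilon)$ and $g$ is standard Gaussian given $u$, then all but an exponentially small fraction of $R_N(\epsilon)$ is linear.*

*(c) If $w$ has a continuous positive density on $[0,1]$, then $\kappa^*(\epsilon)=\Theta(\sqrt\epsilon)$ as $\epsilon\to0$.*

### 6.2 Use of the error tolerance

**Theorem 6.3 (The whole tolerance is used).** *Under (A1)–(A4), the excess error of a uniform draw from $\mathcal L_N(\epsilon)$ tends to $\epsilon$.*

### 6.3 Takeaways for policy and practice

- **Small tolerances are saturated early.** In the situation of Theorem 6.2(c), order $N\sqrt\epsilon$ auxiliary features suffice for the formulas of [8] to hold.
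- **Unused tolerance need not be a property of the model class.** The retrained linear models in [8] spent little of their tolerance. In our setting, such behavior would mean that training visits an atypical part of the set.

## 7 Conclusion

For linear models satisfying (A1)–(A4), one convex problem in three variables determines the size, flip probabilities, and distribution of disparity in the Rashomon set. The largest possible Rashomon set corresponds to the boundary $\zeta=1$ of this problem. Exact counts without (A3) are not settled here.

## A Proofs of Theorems

We first prove a weighted counting theorem and then derive the results of the main text from it.

Write $|\cdot|$ for the Euclidean norm and "whp" for "with probability tending to one". For $f\in\{0,1\}^N$, put $s_i=2f_i-1$. If a subspace $V\subset\mathbb R^N$ contains the all-ones vector $\mathbf 1$, let $\operatorname{Pat}(V)$ be the set of patterns $(\mathbf 1\{z_i>0\})_i$ with $z\in V$. Subtracting a small constant shows that $f\in\operatorname{Pat}(V)$ exactly when some $z\in V$ has $s_iz_i>0$ for all $i$.

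Let $U=U_N\ni\mathbf 1$ be a deterministic subspace of dimension $o(N/\log N)$. Let $G$ be an $N\times d$ matrix with independent entries as in (A1). Fix $\bar\eta>0$. For $\eta\in[-\bar\eta,\bar\eta]^N$, define
$$Z(\eta)=\sum_{f\in\operatorname{Pat}(U+\operatorname{ran}G)}e^{\eta\cdot f},\qquad P_N(\eta)=\min_{0<\zeta\le1}\Big\{\sum_iL(\zeta,\eta_i)-\kappa N\log\zeta\Big\}.$$

**Theorem A.1 (Weighted count).** *For every $\delta>0$:*

*(i) Whp, $\log Z(\eta)\le P_N(\eta)+\delta N$ simultaneously for all $\eta\in[-\bar\eta,\bar\eta]^N$.*

*(ii) Suppose that $\eta$ is deterministic and that some $t\in U$ satisfies $\sum_i\min(1,|t_i-\mu(\eta_i)|)=o(N)$. Then whp $\log Z(\eta)\ge P_N(\eta)-\delta N$.*

The sequences of subspaces and entry laws are arbitrary. Error terms are therefore uniform once the subgaussian bound and the bounds on $\dim U$ and $|d-\kappa N|$ are fixed.

### A.1 The expected count for Gaussian features

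Put $\chi_\zeta(z)=\exp(-(\zeta^{-2}-1)z_-^2/2)$. Completing the square gives $J_\zeta(t)=\mathbb E\chi_\zeta(\xi+t)$.

**Lemma A.2 (Properties of $L$).** *For $0<\zeta\le1$,*
$$e^{L(\zeta,\eta)}=\max_t\,[e^\eta J_\zeta(t)+J_\zeta(-t)]\ge\max\{e^{\eta_+},(1+e^\eta)(1+\zeta)/2\}.$$
*Also $\partial_\eta L=m_\zeta\in(0,1)$ and $L(\zeta,\eta)=\eta+L(\zeta,-\eta)$. The function $r=\zeta\partial_\zeta L$ is strictly increasing in $\zeta$, lies in $(0,\zeta/(1+\zeta)]$, and equals $k(\eta)$ at $\zeta=1$.*

*Proof.* Differentiation gives $J_\zeta'(t)=(1-\zeta^2)e^{-(1-\zeta^2)t^2/2}\psi(\zeta t)$. Since $\psi$ decreases, the maximum is attained at $t=\mu/\zeta$. The lower bounds come from $t\to\pm\infty$ and $t=0$. The next two claims follow from stationarity in $t$ and from symmetry.

Let $a=e^\eta/(1+e^\eta)$. The equation for $\mu$ reads $(2a-1)\phi(\mu)=\mu k$. We have $k\le1/2$ because $\mu$ and $\eta$ have the same sign. Now
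$$D:=\frac{e^L}{1+e^\eta}=a\Phi(\mu/\zeta)+(1-a)\Phi(-\mu/\zeta)+\zeta k\,e^{\mu^2(1-\zeta^{-2})/2}.$$
The equation for $\mu$ cancels two terms in the derivative, leaving $\partial_\zeta D=k\,e^{\mu^2(1-\zeta^{-2})/2}$ for every $\zeta>0$. For $\zeta\le1$ we have $D\ge(1+\zeta)/2$, with equality at $\zeta=1$. This gives the bounds on $r$ and its value at 1. Finally, $\zeta\partial_\zeta r=r(1+\mu^2/\zeta^2-r)>0$. ∎

Consequently the minimizer in $P_N$ is unique and lies in $[\kappa,1]$. Both $P_N$ and $\log Z$ are 1-Lipschitz in the $\ell_1$ norm.

We will replace $U$ by a finite subset. The hyperplanes $t_i=j/N$, for integers $|j|\le N^2$, divide $U$ into at most $(7N^3)^{\dim U}=e^{o(N)}$ relatively open faces. Let $U^\circ$ contain one point of each face. Then every $t\in U$ has a representative $t'\in U^\circ$ such that, for each $i$,
$$|t_i-t_i'|\le1/N,\quad\text{or}\quad t_i,t_i'\ge N,\quad\text{or}\quad t_i,t_i'\le-N.\tag{3}$$

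**Lemma A.3 (First moment).** *If $G$ is standard Gaussian, then $\log\mathbb EZ(\eta)\le P_N(\eta)+o(N)$, uniformly in $\eta$. Under the hypothesis of Theorem A.1(ii), equality holds up to $o(N)$.*

*Proof.* Let $\mathcal K_f=U+\{z:s_iz_i\ge0\text{ for all }i\}$. Let $M_f$ be the random integer for which $\Pr(M_f=N-j)$ is the $j$th conic intrinsic volume of $\mathcal K_f$. We use two facts:
$$\mathbb E\zeta^{M_f}=\mathbb E\exp\!\big(-\tfrac12(\zeta^{-2}-1)\operatorname{dist}^2(\boldsymbol\xi,\mathcal K_f)\big)\qquad(\zeta>0),\tag{4}$$
$$\Pr(M_f\le d-1)\le\Pr\big(f\in\operatorname{Pat}(U+\operatorname{ran}G)\big)\le\Pr(M_f\le d).\tag{5}$$
Here $\boldsymbol\xi\sim\mathcal N(0,I_N)$. Identity (4) is [16, (4.5)]. The bounds in (5), for the event $\operatorname{ran}G\cap\mathcal K_f\ne\{0\}$, are the conic Crofton formula and interlacing inequality [2, Section 5]. They are trivial if $\mathcal K_f=\mathbb R^N$.

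The pattern $f$ is realized exactly when $\operatorname{ran}G$ meets the interior of $\mathcal K_f$. This agrees almost surely with nontrivial intersection. Indeed, if only the boundary is met, a separating hyperplane gives a face $\Gamma$ with $\operatorname{ran}G\cap\operatorname{span}\Gamma\ne\{0\}$ and $\operatorname{ran}G+\operatorname{span}\Gamma\ne\mathbb R^N$. For each face this has probability zero.

Fix $\zeta\in(0,1)$. By (4),
$$W(\zeta):=\sum_fe^{\eta\cdot f}\,\mathbb E\zeta^{M_f}=\sum_fe^{\eta\cdot f}\,\mathbb E\sup_{t\in U}\prod_i\chi_\zeta(s_i(\xi_i+t_i)).$$
Replacing $t$ by its representative changes factor $i$ by at most $1/(\zeta N)+\chi_\zeta(-N/2)+\mathbf 1\{|\xi_i|>N/2\}$, which has mean $o(1)$. Bound the supremum by a sum over $U^\circ$ and use Lemma A.2. This gives $W(\zeta)\le|U^\circ|\prod_i(e^{L(\zeta,\eta_i)}+o(1))$, so
$$\log W(\zeta)\le\sum_iL(\zeta,\eta_i)+o(N).\tag{6}$$
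By (5), $\mathbb EZ\le\zeta^{-d}W(\zeta)$. Minimizing over an arbitrarily fine finite grid in $[\kappa,1)$ proves the upper bound.

Under the hypothesis of (ii), evaluating the supremum at $t/\zeta$ gives equality in (6). Here we use that $\log[e^{\eta_i}J_\zeta(z)+J_\zeta(-z)]$ is bounded and Lipschitz in $z$.

Pass to a subsequence along which the empirical law of the $\eta_i$ converges. Put $\Lambda(\zeta)=\lim N^{-1}\log W(\zeta)$ and $\bar r(\zeta)=\zeta\Lambda'(\zeta)$, and let $\zeta_*$ minimize $\Lambda(\zeta)-\kappa\log\zeta$ on $(0,1]$. For $\zeta<\zeta_*$ we have $\bar r(\zeta)<\kappa$. Since $\Lambda$ is differentiable, Chernoff's bound shows that the terms of $W(\zeta)$ of degree $\bar r(\zeta)N+o(N)$ carry almost all its value. Thus (5) gives
$$\liminf N^{-1}\log\mathbb EZ\ge\Lambda(\zeta)-\bar r(\zeta)\log\zeta .$$
Let $\zeta\uparrow\zeta_*$. Either $\bar r(\zeta_*)=\kappa$ or $\zeta_*=1$, and in both cases the right side tends to $\lim P_N/N$. ∎

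Take $U=\operatorname{span}(\mathbf 1)$ and constant $\eta$. Equality in (6) then expresses $L$ as a limit of functions jointly convex in $(\log\zeta,\eta)$. This proves the convexity asserted for (1) and (2).

### A.2 From the expected count to the typical count

**Lemma A.4 (Conditioning costs three features).** *Let $G$ and $G'$ be standard Gaussian matrices of sizes $N\times d$ and $N\times(d+1)$. Let $\mathcal K\subset\mathbb R^N$ be a polyhedron, and let $\mathcal E$ be the event $\operatorname{ran}G\cap\mathcal K\neq\emptyset$. For every nonnegative measurable function $\Xi$ of subspaces that increases under inclusion,*
$$\mathbb E[\mathbf 1_{\mathcal E}\,\Xi(\operatorname{ran}G)]\le\Pr(\mathcal E)\sup_{z,\lambda\in\mathbb R^N}\mathbb E\,\Xi(\operatorname{span}(z,\lambda)+\operatorname{ran}G').$$

*Proof.* The claim is immediate if $0\in\mathcal K$, so suppose otherwise.

*Step 1: two vectors certify the event.* On $\mathcal E$, let $b\neq0$ be the unique shortest vector with $Gb\in\mathcal K$. Let $\Gamma$ be the face containing $z=Gb$ in its relative interior. Let $E$ be the orthogonal complement of the direction space of $\Gamma$, and put $n=\dim E$. All of $\Gamma$ projects to a single point $a\in E$. Let $M$ be the $n\times d$ matrix obtained by projecting the columns of $G$ onto $E$.

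The optimality conditions give $b=G^\top\lambda$, where $\lambda\in E$ lies in the inward normal cone of $\mathcal K$ along $\Gamma$. Hence $\lambda\cdot a=|b|^2>0$, so $a\ne0$. Since $Mb=a$, almost surely $n\le d$, and
$$\lambda=(MM^\top)^{-1}a,\qquad b=M^\top\lambda,\qquad z=Gb.\tag{7}$$

Conversely, fix a face with $a\ne0$ and $n\le d$, and define $\lambda,b,z$ by (7). That face is the optimal one exactly when $\lambda$ lies in its inward normal cone and $z$ lies in its relative interior. These events partition $\mathcal E$ up to a null set, and each is determined by its pair $(\lambda,z)$.

It therefore suffices, for a fixed face, to construct $G'$ that is standard Gaussian given $(\lambda,z)$ and satisfies $\operatorname{ran}G\subset\operatorname{span}(z,\lambda)+\operatorname{ran}G'$.

*Step 2: the conditional law.* Rotate $\mathbb R^N$ so that $M$ consists of the first $n$ rows of $G$ and $a=|a|e_1$. Call the remaining block of rows $H$. Split $Y=MM^\top$ after its first row and column, and put
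$$y=Y_{22}^{-1}Y_{21},\qquad\sigma=Y_{11}-Y_{12}y.$$
Then $\lambda=|a|(1,-y)/\sigma$ and $|b|^2=|a|^2/\sigma$. Conditioning on $\lambda$ thus means conditioning on $(y,\sigma)$.

By [18, Theorem 3.2.10], $\sigma$ is independent of $(Y_{22},y)$, the matrix $Y_{22}$ is standard Wishart with $d$ degrees of freedom, and $y\mid Y_{22}\sim\mathcal N(0,Y_{22}^{-1})$. The conditional density of $Y_{22}$ is therefore proportional to
$$(\det Y_{22})^{(d+1-n)/2}\exp\!\big(-\tfrac12\operatorname{tr}[(I+yy^\top)Y_{22}]\big).$$
This is the Wishart law with $d+1$ degrees of freedom and covariance $(I+yy^\top)^{-1}$.

Let the columns of $Q$ be an orthonormal basis of $b^\perp$, chosen measurably from $M$. With $V=\binom{y^\top}{I}$,
$$(MQ)(MQ)^\top=Y-\sigma e_1e_1^\top=VY_{22}V^\top .$$
The matrix $\Pi=V(I+yy^\top)^{-1}V^\top$ is the orthogonal projection of $\mathbb R^n$ onto $\lambda^\perp$. Given $\lambda$, the Gram matrix of the rows of $MQ$ is thus Wishart with $d+1$ degrees of freedom and covariance $\Pi$. When $n=1$, both matrices are zero.

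The Gaussian arrays $Hb/|b|$ and $HQ$ are independent of each other and of $M$. Since $z=(a,Hb)$ and $|b|$ is determined by $\lambda$, further conditioning on $z$ leaves the law of $(MQ,HQ)$ unchanged.

*Step 3: the coupling.* Append two zero columns to $MQ$ and two fresh Gaussian columns to $HQ$. Stack the blocks and multiply on the right by an independent Haar orthogonal matrix of order $d+1$. Call the result $\widetilde G$.

A law invariant under right rotations is determined by the law of its row Gram matrix. Given $(\lambda,z)$, the top block of $\widetilde G$ is therefore distributed as $\Pi$ times a standard Gaussian matrix. The bottom block is an independent standard Gaussian matrix. Adding $\lambda/|\lambda|$ times a fresh Gaussian row vector produces a standard Gaussian $G'$. Finally,
$$\operatorname{ran}G=\operatorname{span}(z)+\operatorname{ran}(GQ)\subset\operatorname{span}(z)+\operatorname{ran}\widetilde G\subset\operatorname{span}(z,\lambda)+\operatorname{ran}G'.\qquad∎$$

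*Proof of Theorem A.1 for Gaussian $G$.* A pattern $f$ is realized exactly when $\operatorname{ran}G$ meets the polyhedron $U+\{z:s_iz_i\ge1\text{ for all }i\}$. Expand one factor of $Z^j$ and apply Lemma A.4 to each term. Displaying the dependence on $U$ and $d$, we obtain
$$\mathbb EZ_{U,d}^{\,j}\le\mathbb EZ_{U,d}\cdot\sup_{z,\lambda}\mathbb EZ_{U+\operatorname{span}(z,\lambda),\,d+1}^{\,j-1}.$$
The upper bound in Lemma A.3 does not depend on the fixed subspace. By induction, for each fixed $j$,
$$\mathbb EZ(\eta)^j\le e^{jP_N(\eta)+o(N)}.$$
Markov's inequality gives $\Pr(\log Z>P_N+\delta N)\le e^{-j\delta N+o(N)}$. For large $j$ we can take a union bound over a $\delta$-grid of $[-\bar\eta,\bar\eta]^N$. The Lipschitz bounds then give (i) with $3\delta$ in place of $\delta$.

For (ii), the case $j=2$, Lemma A.3, and the Paley–Zygmund inequality give $\Pr(Z\ge\mathbb EZ/2)\ge e^{-o(N)}$. The ratio of $Z$ to the corresponding sum with record $i$ deleted lies in $[e^{-\bar\eta},1+e^{\bar\eta}]$. Thus $\log Z$ has bounded differences in the rows of $G$. By McDiarmid's inequality, it deviates from its mean by $\delta N$ with exponentially small probability. It follows that $\mathbb E\log Z\ge P_N-o(N)$, and the same concentration gives (ii). ∎

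### A.3 Non-Gaussian features

A pattern may be realized only with a very small margin, which prevents a direct comparison between feature laws. We first show that every pattern has a constant margin after a few records are discarded.

Fix $K$ such that $\|G\|\le K\sqrt N$ whp, and put $\gamma=N^{-2/5}$. Call $b$ *normalized* if $\sum_j\min(b_j^2,\gamma^2)=1$.

**Lemma A.5 (Few scores are near zero).** *Let $X$ be an $n\times l$ matrix with independent entries as in (A1), where $n,l\le N$. Let $V\subset\mathbb R^n$ be a deterministic subspace of dimension $o(N)$. For each $\rho>0$ there is $\delta>0$ such that, for large $N$, the following holds with probability at least $1-4^{-N}$. If $\|X\|\le K\sqrt N$, then every $t\in V$ and normalized $b$ satisfy*
$$\#\{i:|(t+Xb)_i|\le\delta\}\le l+\rho N.$$
*For Gaussian $X$, the same holds for all unit vectors $b$.*

*Proof.* Suppose that $(t,b)$ violates the bound. The set $T=\{j:|b_j|>\gamma\}$ has at most $\gamma^{-2}=o(N)$ elements. There are at most $3^N$ choices of $T$ and the signs of $b_T$.

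The rest of $b$ lies in $\{z:|z|_\infty\le\gamma,\ |z|^2=1-|T|\gamma^2\}$. Replace it by a nearest point $z$ of a $\delta$-net inside this set, of size at most $(3/\delta)^l$. At most $\rho N/2$ scores move by more than $K\delta\sqrt{2/\rho}$. With $\delta_1=\delta(1+K\sqrt{2/\rho})$, there is therefore a set $I$ of at least $l+\rho N/2$ rows with
$$|(t+X_Tb_T+X_{T^c}z)_i|\le\delta_1\qquad(i\in I).$$

Regard these inequalities as a linear system in $(t,b_T)\in V\times\mathbb R^T$, together with $|b_j|\ge\gamma$ on $T$ with the chosen signs. By the optimality conditions and Carathéodory's theorem, its shortest solution is unchanged if we keep only the rows in some $I_0\subset I$ with $|I_0|\le\dim V+|T|=o(N)$. There are at most $3^N$ choices of $(I,I_0)$.

Fix all these choices and condition on the rows in $I_0$. They determine $(t,b_T)$, and the vector $(b_T,z)$ is normalized. Write $Q(Y,a)=\sup_x\Pr(x\le Y\le x+a)$. The Kolmogorov–Rogozin inequality [22] states that, for independent $Y_j$ and $0<a_j\le a$,
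$$Q\Big(\sum_jY_j,a\Big)\le K'a\Big(\sum_ja_j^2\,(1-Q(Y_j,a_j))\Big)^{-1/2},$$
where $K'$ is absolute. Our entries have $Q(X_{ij},1)$ bounded away from 1, by Paley–Zygmund. Take $a=2\delta_1$, and let $a_j$ be the smaller of $\gamma$ and the magnitude of the $j$th coefficient, omitting zero coefficients. Each remaining row then satisfies its inequality with probability at most $K_1\delta_1$, independently of the others.

The total probability is at most $9^N(3/\delta)^l(K_1\delta_1)^{l+\rho N/4}$. Since $\delta_1/\delta$ is fixed, this is below $4^{-N}$ for small $\delta$. For Gaussian $X$ and unit $b$, take $T=\emptyset$ and use the bounded normal density. ∎

**Lemma A.6 (Margins).** *For each $\rho>0$ there is $R$ such that the following holds whp. Every $f\in\operatorname{Pat}(U+\operatorname{ran}G)$ satisfies $s_i(t+Gb)_i\ge2$ for all but $\rho N$ indices, for some $t$, $b$, and column set $T$ with*
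$$|T|\le(1+R^2)\gamma^{-2},\quad t\in U+\operatorname{ran}G_T,\quad b_T=0,\quad|b|\le R,\quad|b|_\infty\le\gamma .$$
*For Gaussian $G$, one may instead take $T=\emptyset$ and omit the bound on $|b|_\infty$.*

*Proof.* We may assume $\rho<\kappa/3$, and it suffices to allow $7\rho N$ exceptions.

We first show that any set $I$ of at most $d-2\rho N$ rows can be fitted approximately. Write $G^I$ for those rows. Apply Lemma A.5 with $V=\{0\}$ to $(G^I)^\top$, and take a union bound over $I$. If $z\in[-1,1]^I$ and $|z|_1\ge\rho N$, then $|z|\ge\rho\sqrt N$, so $z/|z|$ is normalized. At least $\rho N$ coordinates of $(G^I)^\top z/|z|$ then exceed $\delta$ in magnitude. Hence $|(G^I)^\top z|\ge\delta\rho^{3/2}N$. With $R_1=1/(\delta\rho^{3/2})$, the minimax theorem gives
$$\min_{|b'|\le R_1}|G^Ib'-s_I|_1=\max_{|z|_\infty\le1}\big(z\cdot s_I-R_1|(G^I)^\top z|\big)\le\rho N.\tag{8}$$

Now let $y=t+Gb$, with $t\in U$, satisfy $s_iy_i>0$ for all $i$. If $b$ has at most $\gamma^{-2}$ nonzero entries, take $T$ to be its support, absorb $Gb$ into $t$, and scale up.

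Otherwise, rescale so that $b$ is normalized. By Lemma A.5, at most $d+\rho N$ indices have $|y_i|\le\delta$. Discard at most $3\rho N+1$ of them to obtain a set $I$ to which (8) applies. The resulting $b'$ has $s_i(Gb')_i\ge1/2$ on all but $2\rho N$ indices of $I$. It also has $|(Gb')_i|\le R_2:=KR_1/\sqrt\rho$ on all but $\rho N$ indices overall.

The vector $y+\delta Gb'/(2R_2)$ therefore has margin at least $\min(\delta/2,\delta/(4R_2))$ outside $7\rho N$ indices. Put the coordinates with $|b_j|>\gamma$ into $T$ and absorb their contribution into $t$. After rescaling to margin 2, the remaining coefficient vector has norm at most a constant $R$. Move its coordinates larger than $\gamma$ into $T$ as well. There are at most $R^2\gamma^{-2}$ of them.

For Gaussian $G$, rescale any nonzero $b$ to unit length and move no coordinates. ∎

*Proof of Theorem A.1 in general.* Fix $\beta,\rho>0$, and take $R$ from Lemma A.6. Let $\mathcal B$ be a $\sqrt\rho/(2K)$-net inside $\{b:|b|\le R,\ |b|_\infty\le\gamma\}$, of size $e^{O(N)}$. Choose a smooth $\ell:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For a deterministic set $\mathcal N\subset[-\bar\eta,\bar\eta]^N$ of size $e^{O(N)}$, define
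$$E_f=\min_{t\in U^\circ,\,b\in\mathcal B}\sum_i\ell(s_i(t+Gb)_i),\qquad\Psi=\max_{\eta\in\mathcal N}\,[\log Z(\eta)-P_N(\eta)],$$
$$\Psi_\beta=\max_{\eta\in\mathcal N}\Big[\log\sum_{f\in\{0,1\}^N}e^{\eta\cdot f-\beta E_f}-P_N(\eta)\Big].$$
Both $\Psi$ and $\Psi_\beta$ are deterministically $O(N)$. We record four properties.

(a) $\Psi_\beta\le\Psi+Ne^{\bar\eta-\beta}$. Indeed, $E_f$ is at least the Hamming distance from $f$ to a realized pattern. Summing over all $f$ around each realized pattern costs a factor of at most $(1+e^{\bar\eta-\beta})^N$.

(b) Suppose $\|G\|\le K\sqrt N$ and $N$ is large. If $f$ has margin 2 outside $\rho N$ indices, with $t\in U$, $|b|\le R$, and $|b|_\infty\le\gamma$, then $E_f\le2\rho N$. Rounding $b$ to $\mathcal B$ moves at most $\rho N$ scores by more than $1/2$. Rounding $t$ preserves margin 1 on the others, by (3) and $|Gb|_\infty=O(\sqrt N)$.

(c) Changing one row changes $\Psi_\beta$ by at most $\beta$. Hence $\Pr(|\Psi_\beta-\mathbb E\Psi_\beta|>\delta N)\le2e^{-2\delta^2N/\beta^2}$.

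(d) $\mathbb E\Psi_\beta$ differs by $o(N)$ from its value for Gaussian $G$. To see this, replace the maximum over $\eta$, and the maximum defining $-\beta E_f$, by $a^{-1}\log\sum e^{a(\cdot)}$. The error is $O(N/a)$. The innermost functions have $j$th derivatives $O(\gamma^j)$ in each entry of $G$, for $j\le3$. Each of the three nested log-sum-exp operations preserves these bounds, with constants depending on $a$ and $\beta$. Replace the entries by Gaussians one at a time. Since two moments match, Taylor's theorem bounds the total change in expectation by $O(N^2\gamma^3)=o(N)$. Now let $a\to\infty$.

*Upper bound.* Let $\mathcal N$ be a $\delta$-grid. For each of the $e^{o(N)}$ sets $T$ in Lemma A.6, define $\Psi_\beta^T$ using the subspace $U+\operatorname{ran}G_T$ and the matrix $G_{T^c}$. By (b), whp
$$\Psi\le\max_T\Psi_\beta^T+2\beta\rho N+o(N).$$
Given $G_T$, the subspace is deterministic and has dimension $o(N/\log N)$. Properties (d) and (a), with the Gaussian case, give $\mathbb E[\Psi_\beta^T\mid G_T]\le Ne^{\bar\eta-\beta}+o(N)$. Property (c) permits a union bound over $T$. Thus $\Psi/N\le e^{\bar\eta-\beta}+2\beta\rho+o(1)$ whp. Choose $\beta$ large, then $\rho$ small, and use the Lipschitz bounds to obtain (i).

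*Lower bound.* Let $\mathcal N=\{\eta\}$. For Gaussian $G$, Lemma A.6 gives each realized $f$ a pair $(t_f,b_f)$ with $t_f\in U$ and $|b_f|\le R$. Let $O$ be an independent Haar orthogonal matrix. Then $GO$ is standard Gaussian with the same range as $G$, and $|O^\top b_f|_\infty\le\gamma$ with probability $1-o(1)$, uniformly in $f$. By Markov's inequality, such patterns carry half of $Z$ whp.

Property (b) for $GO$ and the Gaussian case give $\mathbb E\Psi_\beta\ge-2\beta\rho N-o(N)$. For general $G$, properties (d), (c), and (a) now give $\Psi/N\ge-2\beta\rho-e^{\bar\eta-\beta}-o(1)$ whp. This proves (ii). ∎

### A.4 From weighted counts to Rashomon sets

**Proposition A.7.** *Assume (A1)–(A3), and suppose some rule $\pi$ has $\operatorname{err}(\pi)<\epsilon$ and $|\mathbb Ev\pi|<\tau$. Then (2) has a minimizer. For any minimizer, put $\eta=Cc-\nu v$ and $\pi^*=m_\zeta(\eta)$.*

*(i) $N^{-1}\log|\mathcal L_N(\epsilon,\tau)|\to S(\epsilon,\tau)>0$. The upper bound does not need (A3).*

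*(ii) For each $\rho>0$ there is $\delta>0$ such that whp, for all $z\in[-1,1]^N$, at most a fraction $e^{-\delta N}$ of $\mathcal L_N(\epsilon,\tau)$ has $\sum_iz_i(f_i-\pi_i^*)\ge\rho N$.*

*Proof.* Since $L(\zeta,\eta)\ge\eta_+\ge\eta\pi$, the objective in (2) is at least
$$C(\epsilon-\operatorname{err}(\pi))+|\nu|(\tau-|\mathbb Ev\pi|)-\kappa\log\zeta.$$
Minimizers therefore exist and stay in a compact set under small changes of $(\epsilon,\tau)$. In particular, $S$ is continuous there. It is positive because either $\zeta<1$ or $L=\log(1+e^\eta)>\eta_+$.

The first-order conditions in $C$ and $\nu$ are
$$\operatorname{err}(\pi^*)\le\epsilon,\quad C(\epsilon-\operatorname{err}(\pi^*))=0,\quad|\mathbb Ev\pi^*|\le\tau,\quad\nu\,\mathbb Ev\pi^*=\tau|\nu|.\tag{9}$$
Put $a=C(\epsilon-\mathbb Ec_+)+\tau|\nu|$ and $P=S(\epsilon,\tau)-a$. By (9), $\mathbb E\eta\pi^*=-a$. By the law of large numbers, applied uniformly over $\zeta\in[\kappa,1]$, we have $P_N(\eta)/N\to P$.

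Condition on the cores, and apply Theorem A.1 with $U=\{(h(u_i))_i:h\in\mathcal H_N\}$. By (A3), the hypothesis of part (ii) of that theorem holds in probability. This suffices by passing to subsequences. Thus $N^{-1}\log Z(\eta)\to P$, and the upper bound holds without (A3).

Every $f\in\mathcal L_N(\epsilon,\tau)$ satisfies
$$\eta\cdot f\ge-aN-o(N).\tag{10}$$
Hence $|\mathcal L_N(\epsilon,\tau)|\le e^{aN+o(N)}Z(\eta)$, which is the upper bound in (i).

Keeping $\zeta$ fixed and expanding $L$ gives, uniformly in $z\in[-1,1]^N$ and $0<\theta\le1$,
$$P_N(\eta+\theta z)\le NP+\theta\,z\cdot\pi^*+O(\theta^2N)+o(N).$$
Apply Theorem A.1(i) to all the vectors $\eta+\theta z$, with $\theta$ a small multiple of $\rho$. We obtain $\delta'>0$ such that whp, for all $z$,
$$\sum_{f\text{ linear}:\ z\cdot(f-\pi^*)\ge\rho N}e^{\eta\cdot f}\le e^{N(P-\delta')}.\tag{11}$$

Use (11) with $z$ proportional to $\pm(c_i)_i$ and to $\pm(v_i)_i$. Almost all of $Z(\eta)$ then comes from models whose error and disparity are within $o(1)$ of those of $\pi^*$. Each has weight $e^{-aN+o(N)}$. By (9), for every $\rho>0$,
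$$|\mathcal L_N(\epsilon+\rho,\tau+\rho)|\ge e^{NS(\epsilon,\tau)-o(N)}.$$
Apply this at $(\epsilon-\rho,\tau-\rho)$ and let $\rho\to0$ to finish (i). Part (ii) follows from (10), (11), and (i). ∎

**Removing the fairness constraint.** Taking $\tau=2$ gives $\mathcal L_N(\epsilon)$. Since $|\mathbb Ev\pi^*|\le1$, condition (9) forces $\nu=0$. The identity $L(\zeta,\eta)=\eta+L(\zeta,-\eta)$ then turns (2) into (1). If $C=0$, then $\pi^*\equiv1/2$ has error $\mathbb Ew/2>\epsilon$. Hence $C>0$ and $\operatorname{err}(\pi^*)=\epsilon$.

*Proof of Theorems 6.1 and 6.3.* Apply Proposition A.7(i) with $\tau=2$. Then apply part (ii) with $z=\pm(c_i)_i$. ∎

*Proof of Theorem 4.1.* If $\tau>\tau_0$, mixing an optimal rule with a little of the Bayes rule makes both constraints strict. Proposition A.7 gives (b), and hence the upper bounds in (a).

The pairs $(\operatorname{err}(\pi),\mathbb Ev\pi)$ form a compact convex set with support function $(a,a')\mapsto\mathbb E[ac_++(a'v-ac)_+]$. The empirical support functions converge uniformly on the unit circle. Every pair $(\operatorname{err}(f),\Delta_N(f))$ is therefore within $o(1)$ of this set. This gives the lower bounds in (a).

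For (c), apply Proposition A.7(ii) with $\tau=2$ and $z$ proportional to $\pm(v_i)_i$. Any fixed deviation from $\Delta_{\rm typ}$ is exponentially rare, so $I(\tau)>0$. The formula for the fraction follows from (b) and Theorem 6.1.

Finally, $\pi^*$ is bounded away from 0 and 1. If $v$ is not a multiple of $c$, perturb $\pi^*$ along the component of $v$ orthogonal to $c$ in $L^2$. This preserves the error and moves the disparity in either direction. Thus $\tau_0<|\Delta_{\rm typ}|$ whenever $\Delta_{\rm typ}\neq0$. ∎

*Proof of Theorem 5.1.* Let $\bar f$ be the average of the vectors in $\mathcal L_N(\epsilon,\tau)$, a set that is nonempty whp. Proposition A.7(ii) holds for all $z$ at once, so we may take $z_i=\operatorname{sign}(\bar f_i-\pi_i^*)$. This gives $N^{-1}\sum_i|\bar f_i-\pi_i^*|\to0$. By exchangeability, $\bar f_i-\pi_i^*\to0$ for each fixed $i$. For $\tau=2$, the identity $m_\zeta(-\eta)=1-m_\zeta(\eta)$ identifies the flip probability as $m_\zeta(-Cw_i)=q_\kappa(w_i)$. ∎

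*Proof of Theorem 6.2.* At $(C_0,1)$, the objective in (1) has derivative 0 in $C$ and derivative $\kappa^*-\kappa$ in $\log\zeta$. By convexity, this point is a minimizer when $\kappa\ge\kappa^*$. When $\kappa<\kappa^*$, decreasing $\zeta$ strictly lowers the objective. This proves the comparisons of $B_\kappa$ with $B$.

Also $N^{-1}\log|R_N(\epsilon)|\to\log B(\epsilon)$. The upper bound is Chernoff's bound. The lower bound follows from Theorem 6.1 for any class satisfying (A1)–(A3) with $\kappa=1/2$. Part (a) follows.

For the Gaussian claim in (b), put $\eta=C_0c$ and fix $\zeta>1$. By (4) and (5), for any $t\in U$,
$$\Pr(f\text{ is not linear}\mid u_1,\dots,u_N)\le\Pr(M_f\ge d)\le\zeta^{-d}\prod_iJ_\zeta(s_it_i).$$
Choose a bounded $t$ approximating $\mu(\eta)/\zeta$, using (A3). Every $f\in R_N(\epsilon)$ has $\eta\cdot f\ge C_0N(\mathbb Ec_+-\epsilon)-o(N)$. The conditional expected number of nonlinear members of $R_N(\epsilon)$ is therefore at most
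$$\exp\big(N[C_0\epsilon-\kappa\log\zeta+\mathbb EL(\zeta,-C_0w)]+o(N)\big).$$
At $\zeta=1$, the bracket equals $\log B(\epsilon)$ and has derivative $\kappa^*-\kappa<0$. Take $\zeta$ slightly above 1 and apply Markov's inequality.

For (c), let $f_w$ be the density of $w$. Since $\mu(\eta)\sim\sqrt{2\eta}$ as $\eta\to\infty$, the function $k$ is integrable on $[0,\infty)$. As $\epsilon\to0$ we have $C_0\to\infty$, and dominated convergence gives
$$\epsilon\sim\frac{f_w(0)}{C_0^2}\int_0^\infty\frac{\eta\,d\eta}{1+e^\eta},\qquad\kappa^*\sim\frac{f_w(0)}{C_0}\int_0^\infty k(\eta)\,d\eta .$$
Hence $\kappa^*=\Theta(\sqrt\epsilon)$. ∎

*Proof of Corollary 5.2.* The first claim was shown in the preceding proof. For the second, evaluating (1) at $(0,\kappa)$ gives $\log B_\kappa\le\log(1+\kappa)-\kappa\log\kappa\to0$. All three terms in (1) are nonnegative, so $C\to0$. The bound $e^L\ge(1+e^\eta)(1+\zeta)/2$ then forces $\zeta\to0$.

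Consequently $J_\zeta\to\Phi$ uniformly, and $\mu(Cw)=\mu'(0)Cw(1+o(1))$ uniformly in $w$. Thus $q_\kappa(w)=\Phi(-a_\kappa w)+o(1)$ uniformly, where $a_\kappa=\mu'(0)C/\zeta$. We have $\mathbb E[wq_\kappa(w)]=\epsilon$, and the function $a\mapsto\mathbb E[w\Phi(-aw)]$ decreases strictly from $\mathbb Ew/2$ to 0. Therefore $a_\kappa\to a_0$. ∎
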